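# Consistency of Linear Dimensionality Reduction for Margin-Based Classification: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Varshney and Willsky state that jointly learning a projection to $d$ dimensions and a signed distance decision function attains the Bayes error at an explicit rate. As printed, the statement is false, and we give a counterexample for the logistic and hinge losses in every dimension. The missing quantity is the approximation error $\Delta$ of the function class. For measurements in the unit cube, we prove that the expected excess error is at most a constant times $\sqrt\Delta$ plus a term of order $n^{-1/3}$ for $d=1$, $(\log n/n)^{1/4}$ for $d=2$ and $n^{-1/(2d)}$ for $d\ge3$. When $\Delta=0$, this gives all of the stated rates, with a smaller logarithmic factor for $d=2$. The loss may be any locally Lipschitz, Fisher consistent loss with a second derivative at zero; for $d=1$ it must also be strongly convex on the range of margins or be the hinge loss. The logistic and hinge losses are thus covered for every $d$. The proof rests on one Gaussian integral and the discrete cosine transform. It uses no chaining, symmetrization, peeling or entropy estimate for the decision functions.**

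***Index Terms*—Consistency, linear dimensionality reduction, method of mixtures, Stiefel manifold, supervised classification.**

## I. INTRODUCTION

A sensor with a limited power budget may be able to transmit only a few linear statistics of what it measures. When those statistics are used for detection, it is natural to learn them from labeled examples together with the decision rule. One would then like to know whether the learned system approaches the best possible probability of error, and how quickly.

The main theoretical result of Varshney and Willsky [1, Sec. II-D] addresses this question. A margin-based loss on $n$ samples is minimized globally over orthogonal projections from $D$ to $d$ dimensions and over signed distance functions in the reduced space. The loss is assumed Fisher consistent, and some projection is assumed to preserve the Bayes error. The conclusion [1, eq. (13)] is that the excess probability of error is $O_P(n^{-\tau})$, where

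$$
n^{-\tau}=\begin{cases}n^{-1/3},&d=1\\ n^{-1/4}(\log n)^{1/2},&d=2\\ n^{-1/(2d)},&d\ge3.\end{cases}\tag{1}
$$

This statement cannot be proved as printed, because its hypotheses do not even imply consistency. A signed distance function has unit slope, so it may be unable to approach the minimum expected loss even when it can represent the optimal decision boundary exactly. Section IV-A gives an example in which all of the hypotheses hold and the excess error converges to $1/50$.

In this paper, we restore the missing approximation term and give a short proof of the corrected theorem. When that term vanishes, we obtain (1) in every dimension for both losses named in [1], and more generally for losses meeting the regularity conditions of Section II-D. All three rates come from a single inequality, which is uniform over the learned projection.

### A. Relationship to Prior Work

The argument in [1] combines a volume bound for zonotopes with the entropy calculation of [2]. It then invokes Lin's theorem [3, Theorem 4.1], which rests on the sieve theory of Shen and Wong [4]. Sieve bounds contain an approximation term, and none of the three conditions checked in [1] controls it. The entropy is also computed there for one projection at a time.

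Both points can be repaired with standard tools. One bounds the entropy of the joint class, symmetrizes and chains. For $d=1$, one also localizes by means of a concentration inequality and peeling, as in [5]. Related bounds that are uniform over projections have been obtained by covering and chaining in optimal transport [6], [7]. The proof below replaces all of these steps, except for a finite net of projections, by the integration of the exponential of a quadratic polynomial.

The closest method is that of Bobkov and Ledoux [8]. Following Talagrand, they place Lipschitz functions in a Fourier ellipsoid, and they then obtain optimal matching bounds without chaining. We borrow this idea. Their second-moment calculation concerns a fixed space and is not localized, whereas we need a supremum over projections and a fast rate for $d=1$. The rates we obtain for the excess loss, including the factor $\sqrt{\log n}$ for $d=2$, are known to be the exact worst-case rates of Lipschitz least squares regression without a learned projection [9].

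The other ingredients also have precedents. The scalar exponential inequality is that of Bercu and Touati [10]. Integrating such an inequality against a Gaussian is the method of mixtures [11], whose determinant form appears in [12]. Spectral estimates of such determinants are familiar from Gaussian process prediction [13]. Localization through a negative quadratic term is the idea behind offset complexity [14]. Comparisons between excess loss and excess error are due to [3], [15], [16]. Our contribution is to combine these devices into a short proof, and we derive each of them in the form needed.

### B. Organization of Paper

Section II contains the formulation and the entire proof. Section III carries the result over to sensor networks. Section IV presents the counterexample and a change of loss that restores consistency, and Section V summarizes.

## II. CONVERGENCE OF DIMENSIONALITY-REDUCED MARGIN-BASED CLASSIFIERS

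In this section, we fix notation and evaluate a Gaussian integral. We use the integral to bound the complexity of the joint function class, and then deduce the convergence rates.

### A. Formulation

Let $(\mathbf x_j,y_j)$, $j=1,\dots,n$, with $n\ge2$, be independent copies of $(\mathbf X,Y)\in\Omega\times\{\pm1\}$, where $\Omega=[0,1]^D$. For a function $u(\mathbf x,y)$, write $Pu$ for its expectation and $P_nu$ for its sample average. Let

$$
\mathcal V(D,d)=\{\mathbf A\in\mathbb R^{D\times d}:\mathbf A^T\mathbf A=\mathbf I\},\qquad Z(\mathbf A)=\mathbf A^T\Omega .
$$

Fix $B>0$. Let $\mathcal F$ be any nonempty family of functions $f(\mathbf x)=\varphi(\mathbf A^T\mathbf x)$ in which $\mathbf A\in\mathcal V(D,d)$ and $\varphi:Z(\mathbf A)\to[-B,B]$ is 1-Lipschitz.

The *geometric level set* (GLS) class of [1] is one such family. There, $\mathbf A$ is arbitrary and $\varphi$ is the signed distance to a nonempty decision boundary in $Z(\mathbf A)$. This function is 1-Lipschitz because a segment joining points of opposite sign meets the boundary. It is bounded by $\operatorname{diam}Z(\mathbf A)\le\sqrt D$.

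The loss $\ell$ is Lipschitz on $[-B,B]$. As in [1, Sec. II-D], the learned function $\hat f$ minimizes $\frac1n\sum_j\ell(y_jf(\mathbf x_j))$ over $\mathcal F$. So that attainment is not an issue, we allow any measurable choice that comes within $1/n$ of the infimum. Let $R(f)=\Pr[Y\ne\operatorname{sign}f(\mathbf X)]$, with either label assigned at zero, and let $R^*$ be the Bayes error.

With $\theta(\mathbf x)=E[Y\mid\mathbf X=\mathbf x]$, the conditional expected loss of the decision value $z$ is $L_{\theta(\mathbf x)}(z)$, where

$$
L_\theta(z)=\tfrac{1+\theta}2\,\ell(z)+\tfrac{1-\theta}2\,\ell(-z).
$$

Let $f^*(\mathbf x)$ be the smallest minimizer of $L_{\theta(\mathbf x)}$ on $[-B,B]$. It is measurable, since the smallest minimizer is lower semicontinuous in $\theta$. The excess loss and the approximation error are

$$
\mathcal E(f)=E\big[\ell(Yf(\mathbf X))-\ell(Yf^*(\mathbf X))\big]\ge0,\qquad \Delta=\inf_{f\in\mathcal F}\mathcal E(f).\tag{2}
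$$

In particular, $\Delta=0$ if some member of $\mathcal F$ minimizes the expected loss among all measurable functions. For the logistic loss, this happens when the conditional log-odds belongs to $\mathcal F$.

Below, $C$ is a constant that may change from line to line. It depends only on $D$ and $d$ in Section II-C, and also on $B$ and $\ell$ in Section II-D.

### B. Gaussian Integration

Fix $t>0$ and, for bounded measurable $u$, define

$$
T(u)=(P_n-P)u-\tfrac t2(P_n+P)u^2 .
$$

The inequalities $\cosh z\le e^{z^2/2}$ and $e^z\ge1+z$ give, for all real $z$,

$$
e^{z-z^2/2}\le2-e^{-z-z^2/2}\le1+z+z^2/2 .
$$

Hence $Pe^{tu-t^2u^2/2}\le\exp(tPu+t^2Pu^2/2)$. By independence,

$$
E\,e^{ntT(u)}\le1.\tag{3}
$$

We now make (3) uniform over an affine family. Fix bounded measurable functions $u_0,\dots,u_N$ and weights $\lambda_1,\dots,\lambda_N>0$. For $\mathbf c\in\mathbb R^N$, set

$$
Q(\mathbf c)=nt\,T\Big(u_0+\sum_{i=1}^Nc_iu_i\Big)-\frac12\sum_{i=1}^N\lambda_ic_i^2 .
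$$

This is a quadratic polynomial with Hessian $-\mathbf H$, where

$$
\mathbf H=\operatorname{diag}(\lambda_i)+nt^2\big[(P_n+P)(u_iu_{i'})\big]_{i,i'=1}^N
$$

is positive definite. Completing the square,

$$
e^{\max Q}=(2\pi)^{-N/2}(\det\mathbf H)^{1/2}\int_{\mathbb R^N} e^{Q(\mathbf c)}\,d\mathbf c .
$$

By Hadamard's inequality, $\det\mathbf H$ is at most the product of its diagonal entries, and hence at most $\prod_i(\lambda_i+2nt^2\|u_i\|_\infty^2)$. By (3) and Tonelli's theorem, the expectation of the integral is at most $\prod_i(2\pi/\lambda_i)^{1/2}$. Therefore,

$$
E\,e^{\max Q}\le\prod_{i=1}^N\Big(1+\frac{2nt^2\|u_i\|_\infty^2}{\lambda_i}\Big)^{1/2}.\tag{4}
$$

### C. Complexity

Let $\mathcal G$ consist of all functions $g(\mathbf x,y)=\gamma_y(\mathbf A^T\mathbf x)$, where $\mathbf A\in\mathcal V(D,d)$ and $\gamma_{+1},\gamma_{-1}:\mathbb R^d\to[0,1]$ are 1-Lipschitz. This class is separable in the uniform norm, so the suprema below are measurable. Fix a measurable reference function $g_*(\mathbf x,y)\in[0,1]$, a number $0<t\le1/3$ and an integer $m\ge2$. Write $h=g-g_*$ and $K=\{0,\dots,m-1\}^d$. We show that

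$$
E\sup_{g\in\mathcal G}\big\{(P-P_n)h-2tPh^2\big\}\le C\Big(\frac1m+\frac{\log m+S}{nt}\Big),\qquad S=\sum_{\mathbf k\in K}\log\Big(1+\frac{tm}{1+\|\mathbf k\|^2}\Big).\tag{5}
$$

Put $u=th^2-h$. Since $|h|\le1$ and $t\le1/3$, we have $u^2\le2h^2$. Thus

$$
T(u)\ge(P-P_n)h+t(P_n-P)h^2-t(P_n+P)h^2=(P-P_n)h-2tPh^2,
$$

and it suffices to bound $E\sup_gT(u)$.

*1) Rounding:* Partition $[-\sqrt D,\sqrt D]^d$ into $m^d$ equal cubes, with centers $\mathbf z_{\mathbf v}$ indexed in the natural way by $\mathbf v\in K$. Round the entries of $\mathbf A$ toward zero to multiples of $1/m$. The result $\tilde{\mathbf A}$ is one of at most $(2m+1)^{Dd}$ matrices. Its columns have norm at most one, so $\tilde{\mathbf A}^T\mathbf x$ lies in one of the cubes. Denote the index of that cube by $\mathbf v(\mathbf x)$. Then

$$
\|\mathbf A^T\mathbf x-\mathbf z_{\mathbf v(\mathbf x)}\|\le2D\sqrt d/m .
$$

Replace $g$ by $\tilde g(\mathbf x,y)=\gamma_y(\mathbf z_{\mathbf v(\mathbf x)})$ in the definition of $u$, and call the result $\tilde u$. Both $u$ and $\tilde u$ are bounded by $4/3$ and they differ by at most $C/m$, so $T(u)\le T(\tilde u)+C/m$. Expanding the square,

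$$
\tilde u=(g_*+tg_*^2)-(1+2tg_*)\tilde g+t\tilde g^2=u_0+\sum_{i=1}^4w_i(\mathbf x,y)\,F_i(\mathbf z_{\mathbf v(\mathbf x)}).\tag{6}
$$

Here $u_0=g_*+tg_*^2$. The four functions $F_i$ are $\gamma_{\pm1}$ and $\gamma_{\pm1}^2$, which are 2-Lipschitz with values in $[0,1]$. Their multipliers $w_i$ are $-(1+2tg_*)\mathbb I(y=\pm1)$ and $t\,\mathbb I(y=\pm1)$. Neither $u_0$ nor the $w_i$ depend on $g$, and $|w_i|\le2$.

*2) Cosine Expansion:* The discrete cosine basis on $\{0,\dots,m-1\}$ consists of $e_0=1$ and $e_k(v)=\sqrt2\cos(\pi k(v+\frac12)/m)$ for $1\le k<m$. It is orthonormal for the uniform probability measure and diagonalizes the Laplacian of the path graph, with eigenvalues $4\sin^2(\pi k/(2m))\ge4k^2/m^2$ [17]. The tensor products $e_{\mathbf k}$, $\mathbf k\in K$, are therefore an orthonormal eigenbasis for the Laplacian of the grid $K$. Their eigenvalues are at least $4\|\mathbf k\|^2/m^2$, and $e_{\mathbf k}^2\le2^d$.

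Write $F_i(\mathbf z_{\mathbf v})=\sum_{\mathbf k}c_{i\mathbf k}e_{\mathbf k}(\mathbf v)$. The grid has at most $dm^d$ edges, and adjacent centers are $2\sqrt D/m$ apart. Parseval's identity gives $\sum_{\mathbf k}c_{i\mathbf k}^2\le1$ and

$$
\frac4{m^2}\sum_{\mathbf k}\|\mathbf k\|^2c_{i\mathbf k}^2\le\frac1{m^d}\sum_{\text{edges }\{\mathbf v,\mathbf v'\}}\big(F_i(\mathbf z_{\mathbf v})-F_i(\mathbf z_{\mathbf v'})\big)^2\le\frac{16dD}{m^2}.
$$

Consequently,

$$
\sum_{\mathbf k}(1+\|\mathbf k\|^2)\,c_{i\mathbf k}^2\le1+4dD.\tag{7}
$$

*3) Integration:* For fixed $\tilde{\mathbf A}$, (6) expresses $\tilde u$ as $u_0$ plus a linear combination, with coefficients $c_{i\mathbf k}$, of the fixed functions $w_i(\mathbf x,y)e_{\mathbf k}(\mathbf v(\mathbf x))$. Apply (4) to these functions with the weights

$$
\lambda_{i\mathbf k}=nt(1+\|\mathbf k\|^2)/m .
$$

By (7), $ntT(\tilde u)\le\max Q+Cnt/m$. Since $1+ab\le(1+b)^a$ for $a\ge1$ and $b\ge0$, the right side of (4) is at most

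$$
\prod_{\mathbf k\in K}\Big(1+\frac{2^{d+3}tm}{1+\|\mathbf k\|^2}\Big)^2\le\exp(2^{d+4}S).
$$

Summing over the possible matrices $\tilde{\mathbf A}$ yields

$$
E\exp\Big(nt\sup T(\tilde u)\Big)\le(2m+1)^{Dd}\exp(Cnt/m+CS).
$$

Taking logarithms and applying Jensen's inequality proves (5).

*4) Choice of Parameters:* First take $t=1/m$ with $m\ge3$, so that $2tPh^2\le2/m$. Grouping the $\mathbf k$ by their largest coordinate,

$$
S\le\sum_{\mathbf k\in K}\frac1{1+\|\mathbf k\|^2}\le C\sum_{j=1}^mj^{d-3}.
$$

This is at most $C\log m$ for $d\le2$ and at most $Cm^{d-2}$ for $d\ge3$. Setting $m=\max\{3,\lceil1/\rho_n\rceil\}$ in (5) gives

$$
E\sup_{g\in\mathcal G}(P-P_n)h\le C\rho_n,\qquad\rho_n=\begin{cases}\sqrt{(\log n)/n},&d\le2\\ n^{-1/d},&d\ge3.\end{cases}\tag{8}
$$

Next take $d=1$ and any $0<t\le1/3$. Then

$$
S\le\log(1+m)+\int_0^\infty\log(1+m/s^2)\,ds=\log(1+m)+\pi\sqrt m .
$$

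Setting $m=\lceil n^{2/3}\rceil$ in (5) gives

$$
E\sup_{g\in\mathcal G}\big\{(P-P_n)h-2tPh^2\big\}\le Cn^{-2/3}/t.\tag{9}
$$

### D. Consistency

In addition to being Lipschitz on $[-B,B]$, the loss is assumed to satisfy three conditions.

- **(L1)** It is Fisher consistent in the sense of [3]: $\ell(z)<\ell(-z)$ for $0<z\le B$, and $\ell'(0)$ exists and is nonzero.
- **(L2)** The derivative $\ell''(0)$ exists.
- **(L3)** If $d=1$, then $\ell$ is strongly convex on $[-B,B]$ or is the hinge loss.

The logistic, hinge, exponential and squared losses satisfy all three. We first bound the excess loss of $\hat f$ and then convert that bound into one on the probability of error.

*1) Excess Loss:* Let $M$ be the Lipschitz constant of $\ell$ on $[-B,B]$ multiplied by $\max\{1,2B\}$, and put

$$
g_f(\mathbf x,y)=\frac{\ell(yf(\mathbf x))-\min_{[-B,B]}\ell}{M},\qquad g_*=g_{f^*},\qquad h_f=g_f-g_* .
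$$

For $f\in\mathcal F$, extend $\varphi$ to $\mathbb R^d$ by composing it with the nearest-point projection onto the convex set $Z(\mathbf A)$. The extension is 1-Lipschitz, so $g_f\in\mathcal G$. Also, $Ph_f=\mathcal E(f)/M$.

For every fixed $f\in\mathcal F$, we have $P_nh_{\hat f}\le P_nh_f+1/(Mn)$. Taking expectations and then the infimum over $f$,

$$
E\,P_nh_{\hat f}\le(\Delta+1/n)/M.\tag{10}
$$

Adding (8) and (10) gives

$$
E\,\mathcal E(\hat f)\le\Delta+C\rho_n.\tag{11}
$$

Now suppose that $d=1$ and that $\ell$ is $\mu$-strongly convex. Then so is every $L_\theta$, and the minimality of $f^*$ gives $\mathcal E(f)\ge\frac\mu2P(f-f^*)^2$. Since $|h_f|\le|f-f^*|$, it follows that $Ph_f^2\le(2M/\mu)Ph_f$. The choice $t=\min\{1/3,\mu/(8M)\}$ thus ensures $2tPh_f^2\le\frac12Ph_f$. Adding (9) and (10) gives

$$
E\,\mathcal E(\hat f)\le2\Delta+Cn^{-2/3}.\tag{12}
$$

*2) Probability of Error:* Conditioning on $\mathbf X$,

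$$
R(f)-R^*\le E\big[|\theta(\mathbf X)|\,\mathbb I(\theta(\mathbf X)f(\mathbf X)\le0)\big].\tag{13}
$$

We therefore bound from below the cost of a decision value with the wrong sign. By symmetry, it is enough to treat $\theta>0$ and the value $-z$, where $0\le z\le B$. Write $L_\theta(z)=\ell(0)+p(z)-\theta q(z)$, with

$$
p(z)=\tfrac12\big(\ell(z)+\ell(-z)\big)-\ell(0),\qquad q(z)=\tfrac12\big(\ell(-z)-\ell(z)\big).
$$

By (L1), $q(z)/z$ extends to a positive continuous function on $[0,B]$, so $q(z)\ge\alpha z$ there for some $\alpha>0$. By (L2), $|p(z)|\le\beta z^2$ on $[0,B]$ for some $\beta$, which we may take to be at least $\alpha/(4B)$. Put $s=\alpha\theta/(4\beta)\le B$. Then

$$
\begin{aligned}
L_\theta(-z)-L_\theta(z)&=2\theta q(z)\ge2\alpha\theta s&&\text{if }z\ge s,\\
L_\theta(-z)-L_\theta(s)&\ge\alpha\theta s-2\beta s^2=\tfrac12\alpha\theta s&&\text{if }z<s.
\end{aligned}
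$$

In both cases, $L_\theta(-z)-\min_{[-B,B]}L_\theta\ge\alpha^2\theta^2/(8\beta)$. The Cauchy–Schwarz inequality applied to (13) now gives

$$
R(f)-R^*\le C\sqrt{\mathcal E(f)}.\tag{14}
$$

For the hinge loss, take $s=\min\{1,B\}$ instead. Then $L_\theta(-z)\ge1$ and $L_\theta(s)=1-\theta s$, so

$$
R(f)-R^*\le C\,\mathcal E(f).\tag{15}
$$

*3) Rates:* For $d\ge2$, combine (11) and (14) using Jensen's inequality. For $d=1$ and a strongly convex loss, combine (12) and (14). For $d=1$ and the hinge loss, combine (11) and (15), noting that $\Delta\le M$ and $\rho_n\le Cn^{-1/3}$. This proves the following.

**Theorem.** *Let $\mathcal F$ and $\hat f$ be as in Section II-A; in particular, $\mathcal F$ may be the GLS class. Let $\ell$ be Lipschitz on $[-B,B]$ and satisfy (L1)–(L3). There is a constant $C=C(D,d,B,\ell)$ such that, for every distribution on $\Omega\times\{\pm1\}$ and every $n\ge2$,*

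$$
E\,R(\hat f)-R^*\le C\sqrt\Delta+C\begin{cases}n^{-1/3},&d=1\\ n^{-1/4}(\log n)^{1/4},&d=2\\ n^{-1/(2d)},&d\ge3.\end{cases}\tag{16}
$$

*If $\Delta=0$, then by Markov's inequality $R(\hat f)-R^*=O_P(n^{-\tau})$, with $n^{-\tau}$ as in (1).*

Conditions (L2) and (L3) are used only for the rates. Without (L3), (11) and (14) still give (16) for $d=1$ with $(\log n/n)^{1/4}$ in place of $n^{-1/3}$.

Under (L1) alone, $\Delta=0$ still implies consistency. Indeed, for $0<\epsilon\le1$, the continuous function $L_\theta(-z)-\min_{[-B,B]}L_\theta$ is positive on the compact set $\epsilon\le\theta\le1$, $0\le z\le B$. For $z>0$ this follows from $q(z)>0$, and for $z=0$ from $L_\theta'(0)=\theta\ell'(0)\ne0$. Hence (13) gives $R(f)-R^*\le\epsilon+C_\epsilon\mathcal E(f)$, and (11) gives $E\,R(\hat f)\to R^*$.

## III. TREE-STRUCTURED NETWORKS

In the networks of [1, Sec. III], each sensor stacks its own measurement with the messages of its children and multiplies by the transpose of a Stiefel matrix. Products and block-diagonal combinations of matrices with orthonormal columns again have orthonormal columns. The fusion center therefore receives $\mathbf A^T\mathbf x$, where $\mathbf A$ ranges over a subset of $\mathcal V(D,d)$. Here $D$ is the total measured dimension and $d$ is the total received dimension.

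Section II-A allows an arbitrary subfamily of projections, so the theorem applies under the same conditions on the loss and with the same constant. For given $D$ and $d$, the topology enters (16) only through $\Delta$.

## IV. EXAMPLES

In this section, $\mathcal F$ is the GLS class and the distribution satisfies only the assumptions of [1]. That is, $\mathbf X$ has a density, and the Bayes error based on $\mathbf A^{*T}\mathbf X$ equals $R^*$ for some $\mathbf A^*\in\mathcal V(D,d)$.

### A. Counterexample to the Printed Statement

Minimizing a convex loss over a restricted class is known to be capable of producing poor classifiers; see [18] for linear predictors. The same happens here for the logistic and hinge losses and all $1\le d\le D$.

Let $U\subset\Omega$ be the ball of diameter $1/4$ centered at $(\frac78,\frac12,\dots,\frac12)$, and let $\Pr[Y=-1]=1/50$. Given $Y$, let $\mathbf X$ be uniform on the half of $U$ in which $x_1-\frac78$ has sign $Y$. Then $R^*=0$, and the matrix $\mathbf A^*$ formed from the first $d$ coordinate vectors preserves the Bayes error. The perfect classifier $x_1-\frac78$ even belongs to $\mathcal F$.

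Both losses are nonnegative and nonincreasing. Both satisfy $\ell(-\frac34)\le2$ and have slope at most $-\frac13$ on $[\frac14,\frac12]$, so that $\ell(\frac14)-\ell(\frac12)\ge\frac1{12}$. Let $\pi_n$ be the fraction of negative training labels.

The function $f_0(\mathbf x)=x_1-\frac14$ belongs to $\mathcal F$ and takes values in $[\frac12,\frac34]$ on $U$. Its training loss is at most $(1-\pi_n)\ell(\frac12)+2\pi_n$.

Now suppose that $f\in\mathcal F$ is nonpositive somewhere on $U$. Being 1-Lipschitz, it is at most $\frac14$ throughout $U$, so its training loss is at least $(1-\pi_n)\ell(\frac14)$. This exceeds the training loss of $f_0$ by at least

$$
\frac{1-\pi_n}{12}-2\pi_n,
$$

which converges almost surely to $1/24$. Thus, almost surely, for all large $n$ the function $\hat f$ is positive throughout $U$ and

$$
R(\hat f)-R^*=1/50 .
$$

This contradicts [1, eq. (13)] and shows that the approximation term cannot be dropped from (16).

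### B. Consistency With a Sharpening Loss

Consistency can be recovered without assuming $\Delta=0$ if the loss is allowed to change with $n$. We use the standard ramp-loss argument for margin bounds [19]. The importance of the scale of the loss for 1-Lipschitz classifiers is also discussed in [20]. Train with

$$
\ell_n(z)=\min\{1,\max\{0,1-s_nz\}\},\qquad s_n\ge1,\quad s_n\to\infty,\quad s_n\rho_n\to0 .
$$

This loss dominates the misclassification indicator, and $\ell_n(yf(\mathbf x))/s_n$ belongs to $\mathcal G$. Applying (8) with $g_*=0$ gives, for every fixed $f\in\mathcal F$,

$$
E\,R(\hat f)\le E\,\ell_n(Yf(\mathbf X))+C(D,d)\,s_n\rho_n+1/n .
$$

By dominated convergence, the right side tends to $\Pr[Yf(\mathbf X)\le0]$.

The optimal positive region for $\mathbf A^{*T}\mathbf X$ can be approximated arbitrarily well in probability by a finite union of boxes. After adding or removing a small box if necessary, this union has a nonempty boundary within $Z(\mathbf A^*)$. The boundary has probability zero because $\mathbf A^{*T}\mathbf X$ has a density. The corresponding signed distance function therefore makes $\Pr[Yf(\mathbf X)\le0]$ arbitrarily close to $R^*$. It follows that $E\,R(\hat f)\to R^*$. No rate is claimed for this modified procedure.

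## V. CONCLUSION

The consistency theorem of [1] is false without control of the approximation error. With that error included, its rates hold for Lipschitz losses satisfying (L1)–(L3), among them the logistic and hinge losses, and the logarithmic factor for $d=2$ can be reduced. The proof depends on two observations: Lipschitz functions on a grid lie in an ellipsoid, and the maximum of a concave quadratic can be read off from a Gaussian integral. The resulting inequality (5) accounts for the learned projection, the network constraints and all three regimes of the rate.
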